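# A Quadratically Convergent Gradient Sampling SQP Algorithm for Generic Lipschitz Subanalytic Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equality and inequality constrained problems whose functions are locally Lipschitz and subanalytic, possibly nonconvex, and accessible only through values and one subgradient each. We give a gradient sampling sequential quadratic programming (SQP) algorithm with the following property, for almost every perturbation of the right-hand sides and almost every linear perturbation of the objective. With probability one, a bounded run either has an infeasible cluster point that is stationary for the constraint violation, or converges to a strict local minimizer R-quadratically (or with any prescribed R-order) using a bounded number of evaluations per iteration. In the convergent case, if $n\ge2$ and the functions are known to be strongly semismooth, a suitable choice of order reaches accuracy $\delta$ within $(20+o(1))(n^2/\ln n)\ln\ln(1/\delta)$ evaluations. For $n\ge3$, no randomized method improves this bound by more than an absolute constant factor, even on the unconstrained convex problems in this class. The results are asymptotic in $\delta$ and assume exact arithmetic.

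**Key words.** nonsmooth optimization, constrained optimization, sequential quadratic programming, gradient sampling, quadratic convergence, oracle complexity

**AMS subject classifications.** 49J52, 65K05, 90C26, 90C55, 90C60

## 1. Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathbb R^n}\ f(x)-a^Tx\quad\text{s.t.}\quad c^j(x)\le b^j\ \ (j\in\mathcal I),\qquad c^j(x)=b^j\ \ (j\in\mathcal E),
\tag{1.1}
$$

where $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$. The functions $c^0:=f,c^1,\dots,c^m$ are locally Lipschitz and subanalytic (for instance, semialgebraic). An *evaluation* at $x$ returns, for each $j$, the value $c^j(x)$ and one element $g^j(x)$ of the Clarke subdifferential $\bar\partial c^j(x)$, chosen by an arbitrary Borel rule. No description of the nonsmooth structure is available.

For smooth problems, SQP is valued for two reasons: it converges from remote starting points, and it converges very quickly near a nondegenerate solution. Curtis and Overton [11] carried the first property over to nonsmooth problems by combining SQP with the gradient sampling (GS) technique of [7]. They pursued the second with quasi-Newton matrices, but proved no rate. The later BFGS-SQP method [10] is efficient in practice and has no convergence guarantee.

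This leaves two questions. Can sampled gradients deliver Newton-like convergence on general nonsmooth constrained problems? If so, are the $O(n)$ samples per iteration of [11] enough?

We answer both for almost every $(a,b)$. Let $N(\delta)$ be the number of evaluations until one is made within distance $\delta$ of the solution in question.

* A bounded run of Algorithm 2.3 almost surely either clusters at an infeasible stationary point of the constraint violation, or converges to a strict local minimizer with a prescribed R-order $q\ge2$ and bounded work per iteration (Theorem 3.2). We assume no convexity, Clarke regularity, or max-type structure.
* In the convergent case, for strongly semismooth data and $q=n\ge2$,
$$\limsup_{\delta\downarrow0}\frac{N(\delta)}{\ln\ln(1/\delta)}\le\frac{20\,n^2}{\ln n}$$
(Corollary 3.3). The bound does not depend on conditioning.
* For $n\ge3$ and any randomized method, there is a convex, strongly semismooth, subanalytic $f$ such that, with $m=0$, the corresponding limit inferior is almost surely at least $n^2/(27\ln n)$ for almost every small $a$ (Theorem 4.1).

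Thus $O(n)$ evaluations per iteration cannot guarantee quadratic convergence in high dimension, whereas $O(n^2)$ suffice for strongly semismooth data.

Our subproblem differs from that of [11] in three ways. Each linearization keeps the function value at its own sample point, since these values locate the kinks. Linearizations are equated in pairs, so they need not be lower bounds. Finally, the pairs are chosen by an orthogonalization process, which near a nondegenerate minimizer finds every direction of nonsmoothness with exactly $2n$ evaluations.

We do not bound the length of the initial phase. As in the usual GS theory [6], it ends because certain events of positive probability eventually occur. Our regime also differs from that of dimension-free worst-case bounds such as [20]: here the problem is fixed and the accuracy tends to zero.

We now compare with earlier local results. The closest in generality is that of Davis and Jiang [13], who obtain a nearly linear local rate for generic unconstrained Lipschitz semialgebraic problems. Linear rates for finite maxima are studied in [18, 19]. The superlinear results that we know require more structure or information:

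* The $\mathcal{VU}$-algorithm [23] treats convex functions and measures its rate in serious steps.
* The methods of [16, 21] use higher derivatives, and their rates per oracle call concern finite maxima.
* The method of [1] uses an explicit composite representation.
* The method of [8] assumes sharp growth and a known optimal value.

Several of our ingredients are borrowed. Newton steps along an active manifold, and their interpretation as SQP steps, are developed in [23, 24]. Solving equations formed from semismooth linearizations underlies [8]. The generic geometry in Lemmas 3.5 and 3.6 is essentially that of [3, 12, 15]; we prove the form that we need. Reusing a difference Hessian to gain a logarithmic factor goes back to Shamanskii [25] and Brent [4]. Upper limits on orders of convergence [5] and Gaussian priors [27] are classical in information-based complexity.

Section 2 presents the algorithm, section 3 analyzes it, and section 4 proves the lower bound. Section 5 lists what remains open.

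## 2. SQP with paired gradient samples

Norms are Euclidean, and $\mathbb B_\epsilon(x)$ is the closed ball of radius $\epsilon$ about $x$. Let $\sigma^j(x)$ be the sign of $c^j(x)-b^j$ for $j\in\mathcal E$, and the positive part of that sign for $j\in\mathcal I$. Following [11], we use the violation measure and penalty function

$$
v(x):=\sum_{j=1}^m\sigma^j(x)\,(c^j(x)-b^j),\qquad \phi_\rho(x):=\rho\,(f(x)-a^Tx)+v(x).
$$

One evaluation yields $\phi_\rho(x)$ and

$$
g_\rho(x):=\rho\,(g^0(x)-a)+\sum_{j=1}^m\sigma^j(x)\,g^j(x).
$$

We write $\phi$ and $g$ when $\rho$ is fixed.

For rational $\alpha\in(0,1]$, the data *have exponent $\alpha$* on a set $X$ if, for all $z\in X$ and $j=0,\dots,m$,

$$
\sup_{\xi\in\bar\partial c^j(x)}\big|c^j(x)+\xi^T(z-x)-c^j(z)\big|=O(\|x-z\|^{1+\alpha})\quad\text{as }x\to z.
\tag{2.1}
$$

For our class of functions, exponent one is strong semismoothness. It holds for finite maxima and minima of $C^2$ functions, for the Euclidean norm, for eigenvalues of symmetric matrices [26], and for compositions of these.

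### 2.1. Search direction calculation

The first procedure builds an affine model of the set on which $\phi$ has its kinks.

**Procedure 2.1 (Probe).** The input is a point $x$, a radius $r>0$, and a threshold $\tau\in(0,1)$. Set $S\leftarrow\mathbb R^n$ and $\mathcal K\leftarrow\emptyset$. For $i=1,\dots,n$:

1. Choose a unit vector $u_i\in S$ by a fixed Borel rule. Evaluate at $x_i^\pm:=x\pm ru_i$, and put
$$\nu_i:=g(x_i^+)-g(x_i^-),\qquad \ell_i^\pm(y):=\phi(x_i^\pm)+g(x_i^\pm)^T(y-x_i^\pm).$$
2. Let $\tilde\nu_i$ be the projection of $\nu_i$ onto $S$. If $\|\tilde\nu_i\|\ge\tau$, add $i$ to $\mathcal K$ and put $p_i:=\tilde\nu_i/\|\tilde\nu_i\|$. Otherwise put $p_i:=u_i$.
3. Set $S\leftarrow S\cap p_i^\perp$.

The vectors $\nu_i$, $i\in\mathcal K$, are linearly independent by construction. Hence

$$\mathcal A:=\{y:\ \ell_i^+(y)=\ell_i^-(y)\ \text{ for all } i\in\mathcal K\}$$

is a nonempty affine set. The probe returns $\mathcal A$, the orthogonal projector $P$ onto the subspace parallel to $\mathcal A$, the point $\hat x\in\mathcal A$ nearest to $x$, and $\hat g:=g(x_1^+)$.

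Given a symmetric matrix $H$, the search direction solves

$$
\min_d\ \hat g^Td+\tfrac12d^THd\quad\text{s.t.}\quad \ell_i^+(x+d)=\ell_i^-(x+d),\quad i\in\mathcal K.
\tag{2.2}
$$

### 2.2. Algorithm description

Fix an integer $q\ge2$. A *cycle* moves close to the kinks, estimates a Hessian once, and then takes SQP steps with shrinking sampling radii. It is designed to turn an error of $\beta^5$ into an error of $\beta^{5q}$.

**Procedure 2.2 (Cycle).** The input is $w\in\mathbb R^n$, $\beta\in(0,1/3)$, and $\hat\alpha\in(0,1]$. All probes use $\tau:=1/\ln(1/\beta)$. Write $s^+:=s+\min\{1,\hat\alpha s/2\}$. Set $x\leftarrow w$ and $s\leftarrow4$.

1. (Restoration) While $s<6$: probe at $x$ with radius $\beta^s$, and set $x\leftarrow\hat x$ and $s\leftarrow\min\{6,s^+\}$.
2. (Hessian estimate) Probe at $x$ with radius $\beta^6$, obtaining $P$ and $G:=P\hat g$. For each coordinate vector $e_i$, probe at $x+\beta^4Pe_i$ with radius $\beta^6$, and let $G_i$ be the projected gradient from that probe. Let $H$ be the symmetric part of the matrix with columns $(G_i-G)/\beta^4$.
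3. (SQP steps) While $s<5q+2$: probe at $x$ with radius $\beta^s$, solve (2.2), and set $x\leftarrow x+d$ and $s\leftarrow s^+$. If (2.2) does not have a unique solution, return $w$.
4. (Safeguard) Return $x$ if $\|x-w\|\le\beta^4$. Otherwise return $w$.

The outer method maintains the iterate $x_k$ and a separate point $w$ driven by cycles. It abandons $w$ only when function values show that $w$ is less accurate than $\beta$ predicts.

To *restart at $x$* means to set $w\leftarrow x$, draw $\beta$ uniformly from $(0,1/3)$, and select $\hat\alpha$. If an exponent $\alpha$ valid on $\mathbb R^n$ is supplied, we take $\hat\alpha=\alpha$. Otherwise we take $\hat\alpha=2^{-i}$ with probability $2^{-i-1}$, $i\ge0$. Every random choice uses fresh randomness.

**Algorithm 2.3.**

1. (Initialization) Choose $x_0$ and $\bar\epsilon>0$. Set $\rho\leftarrow1$ and $k\leftarrow0$. Evaluate at $x_0$ and restart there.
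2. (Gradient sampling) Draw $\epsilon_k$ uniformly from $(0,\bar\epsilon)$, and draw $y_{k,0},\dots,y_{k,n}$ independently and uniformly from $\mathbb B_{\epsilon_k}(x_k)$. Let $\bar g_k$ be the shortest vector in $\operatorname{conv}\{g_\rho(y_{k,i})\}_{i=0}^n$.
3. (Cycle) Replace $w$ by the output of Procedure 2.2, and then set $\beta\leftarrow\beta^q$.
4. (Step) Let $x_{k+1}$ minimize $\phi_\rho$ among $x_k$, $w$, the points $y_{k,i}$, and, if $\bar g_k\ne0$, the point $x_k-\epsilon_k\bar g_k/\|\bar g_k\|$.
5. (Restart test) If $\phi_\rho(x_{k+1})<\phi_\rho(w)-\beta^4$, restart at $x_{k+1}$.
6. (Penalty update) If $\|\bar g_k\|\le\rho$ and $\epsilon_k<\rho\,v(x_k)$, set $\rho\leftarrow\rho/2$. In either case, increase $k$ by one and go to step 2.

Further candidates, such as a step of the method in [11], may be included in step 4. This affects our results only through their additional evaluations.

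In one cycle, at most $5q-2$ updates increase $s$ by one, and at most one is truncated at $6$. The others multiply $s$ by $1+\hat\alpha/2$, and there are at most $1+3\ln(2q)/\hat\alpha$ of them. The Hessian estimate takes $n+1$ probes. An iteration of Algorithm 2.3 therefore uses at most

$$
W(q,\hat\alpha):=2n\Big(n+1+5q+\frac{3\ln(2q)}{\hat\alpha}\Big)+n+3
\tag{2.3}
$$

evaluations.

## 3. Global and local convergence

One assumption on the data is in force throughout this section.

**Assumption 3.1.** The functions $c^0,\dots,c^m:\mathbb R^n\to\mathbb R$ are locally Lipschitz and subanalytic.

"For almost every $(a,b)$" means for Lebesgue almost every $b$ and, given $b$, for almost every $a$.

**Theorem 3.2.** *For almost every $(a,b)$, and for all $x_0$, $\bar\epsilon$, and $q$, the following holds with probability one. If the sequence $\{x_k\}$ generated by Algorithm 2.3 is bounded, then one of two cases occurs.*

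*(a) The penalty parameter is eventually constant, there are finitely many restarts, and $x_k$ converges to a strict local minimizer $x_*$ of (1.1). For some $\vartheta\in(0,1)$ and all large $k$,*
$$\|x_k-x_*\|\le\vartheta^{\,q^k},$$
*and iteration $k$ uses at most $W(q,\hat\alpha)$ evaluations, where $\hat\alpha$ is the value selected at the last restart.*

*(b) The penalty parameter tends to zero, and every cluster point $\bar x$ of the iterates at which it is reduced satisfies $v(\bar x)>0$ and $0\in\bar\partial v(\bar x)$.*

Case (b) cannot occur if $v$ has no infeasible stationary point, and in particular if $m=0$.

**Corollary 3.3.** *Suppose that an exponent $\alpha$ valid on $\mathbb R^n$ is supplied and that $q=n\ge2$. In case (a),*
$$\limsup_{\delta\downarrow0}\frac{N(\delta)}{\ln\ln(1/\delta)}\le\frac{15n^2}{\ln n}+\frac{12n}{\alpha}.$$
*For $\alpha=1$, the right-hand side is at most $20n^2/\ln n$.*

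*Proof.* Each iterate is an evaluated point, so the limit superior is at most $W(n,\alpha)/\ln n$. Now use $3n+3\le3n^2$, $\ln(2n)\le2\ln n$, and $\ln n\le n/e$. ∎

We first describe the geometry of generic problems, then analyze the two procedures, and finally prove the theorem.

Call a set or map *definable* if it is globally subanalytic. The data are definable on every ball, and sets described from definable sets by first-order formulas are definable. We use three published facts.

* **(T1)** [14, section 4] A definable set that is not Lebesgue null has nonempty interior. A definable map is $C^1$ on each piece of a finite partition of its domain into definable manifolds. A definable family of nonempty sets has a definable selection.
* **(T2)** [22] For any finite $p$, finitely many definable sets admit a compatible finite definable $C^p$ stratification satisfying Verdier's condition. That is, near any point of a stratum $M$, each unit tangent vector to $M$ at $z$ is within $C\|x-z\|$ of the tangent space at $x$ to the stratum containing $x$.
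* **(T3)** For definable locally Lipschitz functions, the left-hand side of (2.1) is $o(\|x-z\|)$ [2]. In a definable family of functions of $t>0$, each member either vanishes for small $t$ or is asymptotic to a nonzero multiple of a power of $t$, and only finitely many powers occur [14, section 4].

Apply (T3) to the supremum of the left-hand side of (2.1) over $\|x-z\|\le t$. All powers that occur exceed one, so the data have some exponent on every ball.

By (T1), there is an open set $\mathcal D$ of full measure on which the $c^j$ are $C^1$ and the $\sigma^j$ are locally constant. On $\mathcal D$ we have $g_\rho=\nabla\phi_\rho$.

For a manifold $M$, let $P_z$ be the orthogonal projector onto its tangent space at $z$, let $\nabla_M$ be the gradient along $M$, and let $\pi$ be the local nearest-point map onto $M$.

**Definition 3.4.** A local minimizer $x_*$ of $\phi$ is *nondegenerate with exponent $\alpha$* if it lies on a $C^4$ manifold $M$ such that $\phi|_M$ is $C^4$, the Hessian of $\phi|_M$ at $x_*$ is positive definite, and there are $\mu,C>0$ with

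$$\phi(x)-\phi(\pi(x))\ge\mu\operatorname{dist}(x,M),\tag{3.1}$$
$$\|P_zg(x)-\nabla_M\phi(z)\|\le C\|x-z\|,\tag{3.2}$$
$$|\phi(x)+g(x)^T(z-x)-\phi(z)|\le C\|x-z\|^{1+\alpha}\tag{3.3}$$

for all $x\in\mathbb R^n$ and $z\in M$ near $x_*$.

The manifold may be a single point or an open set. Combining (3.1) with the Hessian condition gives, for some $\mu'>0$,

$$\phi(x)-\phi(x_*)\ge\mu'\|x-x_*\|^2\quad\text{for } x \text{ near }x_*.\tag{3.4}$$

**Lemma 3.5.** *Let the data have exponent $\alpha$ on an open ball $B$, and let finitely many definable subsets of $B$ be given. There is a compatible finite partition of $B$ into definable $C^{n+4}$ manifolds, called strata, on which all $c^j$ are $C^{n+4}$, with the following property. For each stratum $M$ and each $\bar z\in M$, there is $C$ such that*

$$
\|P_z\xi-\nabla_Mc^j(z)\|\le C\|x-z\|,\qquad |c^j(x)+\xi^T(z-x)-c^j(z)|\le C\|x-z\|^{1+\alpha}
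\tag{3.5}
$$

*for all $j$, all $x\in\mathbb R^n$ and $z\in M$ near $\bar z$, and all $\xi\in\bar\partial c^j(x)$.*

*Proof.* Let $K(z)$ be the infimum of the numbers $K\ge1$ for which the second inequality holds with constant $K$ for all $j$, all $x\in B\cap\mathbb B_{1/K}(z)$, and all $\xi\in\bar\partial c^j(x)$. This function is finite and definable, so it is continuous on each piece of a finite definable partition.

Put $F:=(c^0,\dots,c^m)$. Apply (T2) to the graphs of $F$ over these pieces and over the given sets. Since $F$ is locally Lipschitz, each stratum in its graph projects diffeomorphically onto a manifold in $B$. These manifolds form our partition. The second inequality follows from the continuity of $K$ on each of them.

Let $u$ be a unit tangent vector to $M$ at $z$, and let $S$ be the stratum containing $x$. Verdier's condition gives a tangent vector $u'$ to $S$ at $x$ with

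$$\|u-u'\|+\|D(F|_M)(z)u-D(F|_S)(x)u'\|\le C\|x-z\|.\tag{3.6}$$

Let $x\to z$ through the open strata, whose union has full measure. Clarke's gradient formula [9, Theorem 2.5.1] gives $P_z\xi=\nabla_Mc^j(z)$ for every $\xi\in\bar\partial c^j(z)$.

This identity holds on every stratum. Applied on $S$, it gives $\xi^Tu'=D(c^j|_S)(x)u'$ for $\xi\in\bar\partial c^j(x)$. The first inequality now follows from (3.6) and the local boundedness of subgradients. ∎

**Lemma 3.6.** *For almost every $(a,b)$, the following statements hold.*

*(i) For each $\rho\in\{1,\frac12,\frac14,\dots\}$, every local minimizer of $\phi_\rho$ is nondegenerate with some exponent, and distinct local minimizers have distinct values. If the data have exponent $\alpha$ on $\mathbb R^n$, that exponent may be used.*

*(ii) Let $\bar x\in\mathbb R^n$ and $J:=\{j\ge1:c^j(\bar x)=b^j\}$. For each $j\in J$, there is a vector $u^j$ such that $\xi^Tu^j=1$ for all $\xi\in\bar\partial c^j(\bar x)$, and $\xi^Tu^j=0$ for all $\xi\in\bar\partial c^l(\bar x)$ with $l\in J\setminus\{j\}$.*

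*Proof.* By countability, it suffices to fix an open ball $B$, an exponent valid on $B$, and $\rho$.

For (ii), take a partition from Lemma 3.5 that does not depend on $b$. By Sard's theorem, for almost every $b$, each subvector $b^J$ is a regular value of the restriction of $c^J$ to each stratum. The derivative of $c^J$ along the stratum containing $\bar x$ is then onto. Choose tangent vectors $u^j$ that it maps to the coordinate vectors, and apply (3.5) with $x=z=\bar x$.

For (i), fix $b$ and take a partition compatible with the signs of all $c^j-b^j$. Then $\phi$ is $C^{n+4}$ on each stratum. Consider a point of a stratum $M$. If $c^j\ne b^j$ there, then $\sigma^j$ is constant nearby. Otherwise $c^j\equiv b^j$ on $M$, and constraint $j$ contributes

$$\sigma^j(x)P_zg^j(x)\quad\text{and}\quad\sigma^j(x)\big[c^j(x)+g^j(x)^T(z-x)-c^j(z)\big]$$

to the expressions in (3.2) and (3.3), respectively. In both cases, (3.5) bounds its contribution. Thus (3.2) and (3.3) hold for every $a$.

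Put $\psi_a:=\phi_\rho/\rho=f+v/\rho-a^Tx$. For almost every $a$, the restriction of $\psi_a$ to each stratum is a Morse function [17, Chapter 1, section 7]. This gives the Hessian condition.

The set of $a$ for which (3.1) fails at some local minimizer in $B$, with $M$ its stratum, is definable. Suppose that it is not null. By (T1), there are an open set $U$, a stratum $M$, a number $R>0$, and a $C^1$ map $x(\cdot):U\to M$ such that $x(a)$ minimizes $\psi_a$ on $\mathbb B_R(x(a))$ and (3.1) fails at $x(a)$.

Choose $\bar a\in U$ for which $\psi_{\bar a}|_M$ is Morse. By the implicit function theorem, there are $\mu>0$ and a neighborhood $V$ of $x(\bar a)$ such that, for $\|a-\bar a\|\le2\mu$, the point $x(a)$ is the only critical point of $\psi_a|_M$ in $V$. For $x\notin M$ close to $x(\bar a)$, set

$$z:=\pi(x),\qquad a:=\bar a+\nabla_M\psi_{\bar a}(z)+\mu\frac{x-z}{\|x-z\|}.$$

Then $\|a-\bar a\|\le2\mu$, and $z\in V$ is critical for $\psi_a|_M$. Hence $z=x(a)$ and $\psi_a(x)\ge\psi_a(z)$. Equivalently,

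$$\psi_{\bar a}(x)-\psi_{\bar a}(z)\ge(a-\bar a)^T(x-z)=\mu\|x-z\|.$$

So (3.1) holds at $x(\bar a)$, a contradiction.

Finally, suppose that two local minimizers in $B$ have equal values for a non-null set of $a$. By (T1), on some open set they can be selected as $C^1$ maps $x_1(a)\ne x_2(a)$, each taking values in a fixed stratum. By criticality, the gradient of $a\mapsto\psi_a(x_i(a))$ is $-x_i(a)$. Equality of the two value functions forces $x_1=x_2$, a contradiction. ∎

The next two lemmas are deterministic. They concern a fixed minimizer $x_*$ that is nondegenerate with exponent $\alpha$. Near $x_*$, the map $z\mapsto P_z$ is Lipschitz, and for $z\in M$ and small $h$,

$$\operatorname{dist}(z+h,M)=\|(I-P_z)h\|+O(\|h\|^2).\tag{3.7}$$

The maps $\phi\circ\pi$ and $\Gamma:=(\nabla_M\phi)\circ\pi$ are $C^2$ near $x_*$, and $\Gamma(x_*)=0$. The matrix $H_*:=D\Gamma(x_*)$ is the Hessian of $\phi|_M$ on the tangent space at $x_*$, extended by zero on the normal space.

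**Lemma 3.7.** *There is $C$ with the following property. Let $x$ be sufficiently close to $x_*$, let $\tau$ be sufficiently small, and suppose that*
$$r^\alpha\le\tau^{n+1},\qquad\operatorname{dist}(x,M)\le\tau r.$$
*Then, with $z:=\pi(x)$, the output of Procedure 2.1 satisfies*

$$\|P-P_z\|+\|P\hat g-\Gamma(x)\|\le C\tau^{-n}r,\qquad\|\hat x-z\|\le C\tau^{-n}r^{1+\alpha}.\tag{3.8}$$

*Proof.* All sample points are within $2r$ of $z$, and $p_1,\dots,p_n$ are orthonormal. We first show that $|\mathcal K|=\operatorname{codim}M$.

By (3.3), together with $\|x-z\|\le\tau r$ and $r^\alpha\le\tau$,

$$r\,\nu_i^Tu_i=\phi(x_i^+)+\phi(x_i^-)-2\phi(z)+O(\tau r).$$

The second difference of $\phi\circ\pi$ at $x$ with increment $ru_i$ is $O(r^2)$. Thus (3.1) and (3.7) give

$$\nu_i^Tu_i\ge2\mu\|(I-P_z)u_i\|-O(\tau).$$

If $i\notin\mathcal K$, then $\nu_i^Tu_i=\tilde\nu_i^Tu_i<\tau$, so $\|(I-P_z)p_i\|=O(\tau)$. For small $\tau$, the projector $P_z$ is therefore injective on the span of these $p_i$. Hence $n-|\mathcal K|\le\dim M$.

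For $i\in\mathcal K$, we have $p_i^T\nu_i\ge\tau$ and $p_l^T\nu_i=0$ for $l>i$. The matrix $[p_l^T\nu_i]_{l,i\in\mathcal K}$ is thus triangular, with bounded entries and determinant at least $\tau^n$. Consequently, the matrix $A$ with columns $\nu_i$, $i\in\mathcal K$, satisfies

$$\|A\lambda\|\ge C^{-1}\tau^n\|\lambda\|\quad\text{for all }\lambda.\tag{3.9}$$

By (3.2), $\|P_z\nu_i\|=O(r)$. Every unit vector $y$ in the range of $A$ therefore has

$$\|P_zy\|=O(\tau^{-n}r)=O(\tau).$$

For small $\tau$, this forces $|\mathcal K|\le\operatorname{codim}M$.

The range of $A$ and the normal space at $z$ thus have the same dimension, and the last estimate gives $\|P-P_z\|=O(\tau^{-n}r)$. The bound for $P\hat g$ follows from (3.2).

By (3.3), $\ell_i^+(z)-\ell_i^-(z)=O(r^{1+\alpha})$. By (3.9), the projection $z'$ of $z$ onto $\mathcal A$ satisfies $\|z'-z\|=O(\tau^{-n}r^{1+\alpha})$. Since $P_z(x-z)=0$,

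$$\hat x-z'=P(x-z)=(P-P_z)(x-z)=O(\tau^{-n}r^2).$$

This proves the remaining bound. ∎

**Lemma 3.8.** *For each $\hat\alpha\in(0,\alpha]$ and $q\ge2$, there is $\bar\beta\in(0,1/3)$ such that, whenever $\beta\le\bar\beta$ and $\|w-x_*\|\le\beta^5$, Procedure 2.2 returns a point within $\beta^{5q}$ of $x_*$.*

*Proof.* The notation $\tilde O$ suppresses constants and fixed powers of $\ln(1/\beta)$. The values taken by $s$ form a finite set independent of $\beta$. For small $\beta$, every probe radius satisfies $r^\alpha\le\tau^{n+1}$.

*Restoration.* Initially, $\operatorname{dist}(x,M)\le\beta^5\le\tau\beta^4$. Whenever $\operatorname{dist}(x,M)\le\tau\beta^s$, Lemma 3.7 gives

$$\operatorname{dist}(\hat x,M)=\tilde O(\beta^{s+\alpha s})\le\tfrac12\tau\beta^{s^+},\qquad\|\hat x-x\|=O(\tau\beta^4).$$

Step 1 therefore ends with $\operatorname{dist}(x,M)\le\frac12\tau\beta^6$ and $\|x-x_*\|\le\beta^4$.

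*Hessian estimate.* The first probe of step 2 gives $\|P-P_{\pi(x)}\|=\tilde O(\beta^6)$. By (3.7),

$$\operatorname{dist}(x+\beta^4Pe_i,M)\le\tfrac12\tau\beta^6+\tilde O(\beta^8)\le\tau\beta^6.$$

Lemma 3.7 thus applies to the other $n$ probes, and

$$G_i-G=\Gamma(x+\beta^4Pe_i)-\Gamma(x)+\tilde O(\beta^6)=\beta^4H_*Pe_i+\tilde O(\beta^6).$$

Since $H_*P_{x_*}=H_*$ and $\|P-P_{x_*}\|=O(\beta^4)$, we obtain $H=H_*+\tilde O(\beta^2)$.

*SQP steps.* We show that step 3 preserves

$$\operatorname{dist}(x,M)\le\tau\beta^s,\qquad\|x-x_*\|\le\beta^{s-2}.\tag{3.10}$$

These inequalities hold at $s=6$. Assume them for some $s\ge6$, put $z:=\pi(x)$, and note that $2s-4\ge s+2$.

By Lemma 3.7, $\|P-P_{x_*}\|=O(\beta^{s-2})$. Hence $PHP=H_*+\tilde O(\beta^2)$, and $H$ is uniformly positive definite on the range of $P$. So (2.2) has a unique solution $d=\hat x-x+t$, where $Pt=t$ and

$$PHt=-P\hat g-PH(\hat x-x)=-\Gamma(z)+\tilde O(\beta^s).$$

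The vector $\bar t:=P(x_*-z)$ satisfies

$$PH\bar t=H_*(x_*-z)+\tilde O(\beta^s)=-\Gamma(z)+\tilde O(\beta^s).$$

It follows that $t-\bar t=\tilde O(\beta^s)$ and $\|t\|=O(\beta^{s-2})$. By (3.7), we also have $(I-P)(z-x_*)=O(\beta^{2s-4})$. Therefore

$$x+d-x_*=(\hat x-z)+(t-\bar t)+(I-P)(z-x_*)=\tilde O(\beta^s).$$

For small $\beta$, its norm is at most $\beta^{s-1}\le\beta^{s^+-2}$. Moreover,

$$\operatorname{dist}(x+d,M)\le\|\hat x-z\|+\|(P-P_z)t\|+O(\|t\|^2)=\tilde O(\beta^{s+\alpha s}+\beta^{2s-4}).$$

Both exponents exceed $s^+$, so this distance is at most $\tau\beta^{s^+}$. Thus (3.10) is preserved.

On leaving step 3, we have $\|x-x_*\|\le\beta^{5q}$. Then $\|x-w\|\le2\beta^5\le\beta^4$, so the safeguard returns $x$. ∎

*Proof of Theorem 3.2.* Fix $(a,b)$ as in Lemma 3.6. Almost surely, all points $y_{k,i}$ lie in $\mathcal D$. Define the open set

$$\Omega:=\{(x,\epsilon,y_0,\dots,y_n):\ 0<\epsilon<\bar\epsilon,\ \ \|y_i-x\|<\epsilon\text{ for all }i\}.$$

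Consider a rational open box $U\times U'\subset\Omega$, where $U$ is the $x$-factor. Whenever $x_k\in U$, the conditional probability that $(\epsilon_k,y_{k,0},\dots,y_{k,n})\in U'$ is bounded below by a positive constant. Applying the conditional Borel–Cantelli lemma to all such boxes gives, almost surely:

**(R)** If $\bar x$ is a cluster point of $\{x_k\}$, then every point of $\Omega$ with first component $\bar x$ is a cluster point of $\{(x_k,\epsilon_k,y_{k,0},\dots,y_{k,n})\}$.

We may also draw the restart parameters in advance as an i.i.d. sequence. Almost surely, for each rational subinterval of $(0,1/3)$ and each possible value of $\hat\alpha$, infinitely many of its terms have $\beta$ in that interval and that value of $\hat\alpha$. Fix a bounded run with all these properties.

*Case 1: $\rho$ is eventually constant.* Then $\phi(x_k)$ eventually decreases to a finite limit, which is the value of $\phi$ at every cluster point $\bar x$. By (R) and step 4, $\phi(y)\ge\phi(\bar x)$ whenever $\|y-\bar x\|<\bar\epsilon$. All cluster points are thus local minimizers with the same value. By Lemma 3.6(i), $x_k$ converges to a nondegenerate local minimizer $x_*$ of $\phi$.

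Suppose that $v(x_*)>0$, and choose $0<\epsilon<\min\{\bar\epsilon,\rho v(x_*)\}$. We have $0\in\bar\partial\phi(x_*)$. Clarke's gradient formula and Carathéodory's theorem give $n+1$ points of $\mathcal D$, at distance less than $\epsilon$ from $x_*$, whose gradients have a convex combination of norm less than $\rho$. By (R) and continuity, step 6 reduces $\rho$ infinitely often, a contradiction. Hence $x_*$ is feasible, and by (3.4) it is a strict local minimizer of (1.1).

Next suppose that there are infinitely many restarts. Fix a possible value of $\hat\alpha$ not exceeding the exponent at $x_*$. Take $\bar\beta$ from Lemma 3.8, reduced so that $\phi$ is $(1/\bar\beta)$-Lipschitz on $\mathbb B_{\bar\beta^5}(x_*)$. There are arbitrarily late restarts with this $\hat\alpha$ and with $\beta\in(\bar\beta/2,\bar\beta)$. At a sufficiently late one, $\|w-x_*\|\le\beta^5$. By Lemma 3.8, step 3 preserves this inequality. At each subsequent restart test, therefore,

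$$\phi(w)\le\phi(x_*)+\beta^4\le\phi(x_{k+1})+\beta^4.$$

No further restart occurs, a contradiction.

Let $w_k$ and $\beta_k$ be the values at the start of iteration $k$. After the last restart, $\beta_k=\vartheta^{q^k}$ for some $\vartheta\in(0,1)$. The safeguard gives $\|w_{k+1}-w_k\|\le\beta_k^4$. Hence $w_k$ has a limit $w_\infty$, and $\|w_k-w_\infty\|\le2\beta_k^4$. For large $k$, steps 4 and 5 give

$$\phi(x_k)\le\phi(w_k)\le\phi(x_k)+\beta_k^4.$$

Thus $\phi(w_\infty)=\phi(x_*)$, and by (3.4),

$$\mu'\|x_k-x_*\|^2\le\phi(w_k)-\phi(w_\infty)=O(\beta_k^4).$$

So $\|x_k-x_*\|\le\beta_k$ for large $k$. Together with (2.3), this proves (a).

*Case 2: $\rho\to0$.* Let $\rho_k$ be the penalty parameter at the start of iteration $k$. Consider a subsequence of iterations at which it is reduced and along which $x_k\to\bar x$. By step 6, $\epsilon_k\to0$ and $\bar g_k\to0$ along this subsequence. Hence there are convex weights $\theta_{k,i}$ with

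$$\sum_{i=0}^n\theta_{k,i}\nabla v(y_{k,i})\to0.\tag{3.11}$$

Upper semicontinuity of $\bar\partial v$ and convexity of its values give $0\in\bar\partial v(\bar x)$.

Suppose that $\bar x$ is feasible, and define $J$ as in Lemma 3.6(ii). Only constraints in $J$ can be violated near $\bar x$. Since $v(x_k)/\epsilon_k>1/\rho_k\to\infty$, local Lipschitz continuity shows that, for large $k$ in the subsequence, some $\sigma^j$ is constant and nonzero on $\mathbb B_{\epsilon_k}(x_k)$. Pass to a further subsequence on which $j\in J$ and this sign $\sigma$ are fixed.

By Lemma 3.6(ii) and upper semicontinuity of the subdifferentials, $\nabla v(y_{k,i})^Tu^j\to\sigma$ for every $i$. This contradicts (3.11), and (b) follows. ∎

## 4. A lower bound on the number of evaluations

A *method* chooses each evaluation point as a Borel function of $a$, a random seed, and all previous answers. Its memory and computation are unrestricted. If it reports estimates without evaluating them, we make it evaluate them, which at most doubles its count.

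**Theorem 4.1.** *Let $m=0$ and $n=n_1+n_2$, with $n_1\ge0$ and $n_2\ge3$. For every method, there is a subanalytic function $f$, the maximum of $n_1+1$ convex $C^4$ functions, with the following properties. For all sufficiently small $a$, problem (1.1) has a unique minimizer. If the oracle returns the gradient of the first active piece, then for almost every such $a$, with probability one,*

$$\liminf_{\delta\downarrow0}\frac{N(\delta)}{\ln\ln(1/\delta)}\ge\frac{(n_1+1)(n_2-2)}{3\ln n}.\tag{4.1}$$

*For each $n\ge3$, a suitable choice of $n_1$ makes the right-hand side at least $n^2/(27\ln n)$.*

These problems have exponent one and bounded level sets, so Corollary 3.3 applies to them. The two bounds agree up to an absolute constant.

A method that attains R-order $q$ on these problems with $W$ evaluations per iteration must have $W\ge n^2\ln q/(27\ln n)$. In particular, $W=O(n)$ forces $q\le1+O(\ln n/n)$.

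The idea of the proof is that, in a block of $(n_1+1)(n_2-2)$ evaluations, some piece is observed at most $n_2-2$ times. Part of its curvature then remains undetermined, and this limits how accurately the minimizer can be predicted.

We construct $f$ at random. Write $x=(y,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $y^0:=-\sum_{i=1}^{n_1}y^i$. Let $\chi$ be a semialgebraic $C^4$ function that equals one for $\|z\|\le1/4$ and zero for $\|z\|\ge1/2$. For $i=0,\dots,n_1$, let

$$Z_i(z):=\sum_{\kappa\in\mathbb N^{n_2}}\xi_{i,\kappa}z^\kappa,$$

where the coefficients are independent standard normal variables. Almost surely, these series are analytic for $\|z\|_\infty<3/4$. Extending $\chi Z_i$ by zero, set

$$f_i:=\tfrac12\|\cdot\|^2+\eta\chi Z_i,\qquad f(y,z):=\max_{0\le i\le n_1}\{y^i+f_i(z)\}.$$

Let $\mathcal G$ be the event that the gradient and Hessian of every $\eta\chi Z_i$ have norm at most $1/20$ everywhere. Fix $\eta>0$ so that $\mathbb P(\mathcal G)>0$. On $\mathcal G$, the function $f$ has the form stated in the theorem.

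Write $a=(a',a'')$, and determine weights $\lambda_i$ by $\sum_i\lambda_i=1$ and $\sum_i\lambda_iy^i\equiv a'^Ty$. Take $a$ small enough that $\lambda_i\ge1/(2n)$ and $\|a''\|\le1/20$. Then

$$f(y,z)-a^Tx\ge Q(z):=\sum_i\lambda_if_i(z)-a''^Tz,$$

with equality only at the unique $y$ for which all pieces agree. On $\mathcal G$, we have $\|\nabla^2Q-I\|\le1/20$. So (1.1) has a unique minimizer, whose $z$-component $z_*$ minimizes $Q$ and satisfies $\|z_*\|\le1/10$.

Fix $a$ and the seed. For a prescribed index sequence $(i_t)$, define the *virtual run* by answering evaluation $t$ with the value and gradient of piece $i_t$, whether or not that piece is active. Let $z_t$ be the $z$-component of evaluation point $t$.

Put $T:=(n_1+1)(n_2-2)$, and call the times $(j-1)T+1,\dots,jT$ *block $j$*. For $\zeta\in(0,1)$ and $j\ge0$, let $\zeta_j:=\zeta^{n^{3j}}$. Let $E_j$ be the event that $\mathcal G$ holds, $\|z_*\|\ge\zeta$, and

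$$\|z_t-z_*\|\ge\zeta_l\quad\text{for all }t\text{ in block }l,\quad l=1,\dots,j.$$

**Lemma 4.2.** *There is $C$, depending only on $n$ and $\eta$, such that for all sufficiently small $\zeta$, every virtual run and every $j\ge0$ satisfy*
$$\mathbb P(E_j\setminus E_{j+1})\le C^{j+1}\zeta_j.$$

*Proof.* Some index $i$ occurs at most $n_2-2$ times in block $j+1$. For $t$ in that block, put

$$V_t:=\operatorname{span}\{z_l:\ jT<l<t,\ i_l=i\},\qquad V_t':=V_t+\operatorname{span}\{z_t\}.$$

Then $\dim V_t'\le n_2-1$. With $\theta:=\zeta_j^{5T}$, define

$$B_t:=E_j\cap\{\operatorname{dist}(z_*,V_t')<\theta\operatorname{dist}(z_*,V_t)\}.$$

The space $V_t$ starts at $\{0\}$ and changes at most $n_2-2$ times, each time to $V_t'$. If $E_j$ holds and no $B_t$ occurs, then throughout the block,

$$\|z_t-z_*\|\ge\operatorname{dist}(z_*,V_t')\ge\theta^{n_2-1}\zeta_j\ge\zeta_{j+1}.$$

The last inequality uses $1+5T(n_2-1)\le1+20n^3/27\le n^3$. It therefore suffices to bound each $\mathbb P(B_t)$.

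*An unobserved direction.* Condition on the answers before time $t$. They determine $V_t$ and $V_t'$. If these spaces coincide, $B_t$ is empty. Otherwise, choose unit vectors $w\in V_t'\cap V_t^\perp$ and $u\perp V_t'$, and define the polynomials

$$p(z):=\prod_{\substack{1\le l\le jT\\ \|z_l\|\le1/2}}\|z-z_l\|^2,\qquad h(z):=p(z)\,(u^Tz)\,(w^Tz).$$

The function $\chi h$ and its gradient vanish at every point where piece $i$ has been observed so far. Let $|h|$ be the Euclidean norm of the coefficient vector of $h$. The $\ell_1$ norm of coefficients is submultiplicative, so $|h|\le n(3n)^{jT}$.

Up to known terms, the answers are linear functionals of the Gaussian coefficients with square-summable weights, each functional being determined by earlier answers. Successive conditioning therefore gives the same conditional law as if the functionals had been fixed beforehand. The coefficient vector of $h$, placed in component $i$, is orthogonal to all their weight vectors.

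Conditionally, then, $Z_i=\tilde Z_i+sh$, where $s$ is normal with variance $|h|^{-2}$ and is independent of $\tilde Z_i$ and the other series. Its density is at most $|h|$. We now fix everything except $s$ and bound the diameter of the set of $s$ for which $B_t$ occurs.

*The effect on the minimizer.* Suppose that $B_t$ occurs for both $s$ and $s'$, with minimizers $z$ and $z'$. Since

$$\operatorname{dist}(z,V_t)^2=\operatorname{dist}(z,V_t')^2+(w^Tz)^2,$$

and likewise for $z'$, we obtain, for $\theta\le1/2$,

$$w^Tz\ne0,\qquad|u^Tz|\le2\theta|w^Tz|,\qquad|u^Tz'|\le2\theta|w^Tz'|.\tag{4.2}$$

On $E_j$, we have $p(z)\ge\prod_{l=1}^j\zeta_l^{2T}\ge\zeta_j^{4T}$ and $\|\nabla p(z)\|\le2jT$. Differentiating $h$ and using (4.2) gives

$$\nabla h(z)=p(z)(w^Tz)(u+e_0),\qquad\|e_0\|\le2(1+jT)\zeta_j^T\le\tfrac1{20}.$$

The last inequality holds for all $j$ once $\zeta$ is small.

Let $Q_s$ be the function $Q$ for the value $s$. Since $\chi=1$ near $z$,

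$$\nabla Q_{s'}(z)=(s'-s)\lambda_i\eta\nabla h(z),\qquad\nabla Q_{s'}(z')=0.$$

The average of $\nabla^2Q_{s'}$ over the segment $[z,z']$ is within $1/20$ of $I$. Consequently,

$$z'-z=-\gamma\,(u+e),\qquad\gamma:=(s'-s)\lambda_i\eta\,p(z)\,w^Tz,\qquad\|e\|\le\tfrac14.$$

Combining this with (4.2) and $u\perp w$ yields

$$\tfrac34|\gamma|\le|u^T(z'-z)|\le2\theta\big(|w^Tz|+|w^Tz'|\big)\le4\theta|w^Tz|+\tfrac12\theta|\gamma|.$$

Thus $|\gamma|\le8\theta|w^Tz|$, and

$$|s'-s|\le\frac{8\theta}{\lambda_i\eta\,p(z)}\le\frac{16n}{\eta}\,\zeta_j^T.$$

Multiplying by the density bound gives $\mathbb P(B_t)\le16n^2\eta^{-1}(3n)^{jT}\zeta_j^T$. Summing over the $T$ times in the block proves the lemma. ∎

*Proof of Theorem 4.1.* Through block $j+1$, the actual run coincides with one of at most $(n_1+1)^{(j+1)T}$ virtual runs. By a union bound, Lemma 4.2 holds for the actual run with a larger constant $C'$. For that run,

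$$\mathbb P\Big(\mathcal G\setminus\bigcap_{j\ge0}E_j\Big)\le\mathbb P(\mathcal G,\ \|z_*\|<\zeta)+\sum_{j\ge0}C'^{\,j+1}\zeta^{n^{3j}}.$$

As $\zeta\downarrow0$, the sum tends to zero. So does the first term, because $\nabla Q(0)$ is a nondegenerate Gaussian vector. Hence, almost surely on $\mathcal G$, there is some $\zeta$ for which all $E_j$ hold.

For such a $\zeta$, an evaluation in block $j$ can be within $\delta$ of the minimizer only if $\zeta_j\le\delta$. Therefore

$$N(\delta)\ge T\left(\frac{\ln\ln(1/\delta)-\ln\ln(1/\zeta)}{3\ln n}-1\right),$$

which gives (4.1).

This holds for each small $a$ and each seed. By Fubini's theorem, almost every coefficient sequence in $\mathcal G$ defines a single function $f$ for which (4.1) holds for almost every small $a$ and almost every seed.

Finally, the largest possible value of $T$ is $\lfloor(n-1)^2/4\rfloor$, which is at least $n^2/9$ for $n\ge3$. ∎

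With $n_1=0$, the theorem gives a lower bound of order $n/\ln n$ for smooth problems. Difference Newton methods that reuse their Hessians attain this order locally [4, 25]. In our class, hidden strongly semismooth structure therefore raises the optimal asymptotic cost by a factor of order $n$.

## 5. Conclusion

For generic Lipschitz subanalytic problems, values and single subgradients suffice to recover the fast convergence of SQP on bounded runs that do not cluster at infeasible stationary points. For strongly semismooth data, the optimal asymptotic number of evaluations has order $(n^2/\ln n)\ln\ln(1/\delta)$.

Several matters remain open. We have not determined the optimal dependence on exponents $\alpha<1$. The lower bound uses subanalytic functions and makes no claim about the smaller semialgebraic class. Non-Lipschitz data, such as the $\ell_{1/2}$ example in [11], are not covered. Finally, we report no numerical experiments: the radii in Procedure 2.2 were chosen to simplify the proof, and an implementation would have to adapt them to rounding error.

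## References

[1] G. Bareilles, F. Iutzeler, and J. Malick, *Harnessing structure in composite nonsmooth minimization*, SIAM J. Optim., 33 (2023).

[2] J. Bolte, A. Daniilidis, and A. S. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[3] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[4] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[5] R. P. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[6] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões, *Gradient sampling methods for nonsmooth optimization*, arXiv:1804.11003, 2018.

[7] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

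[8] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, Math. Oper. Res., 49 (2024).

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[10] F. E. Curtis, T. Mitchell, and M. L. Overton, *A BFGS-SQP method for nonsmooth, nonconvex, constrained optimization and its evaluation using relative minimization profiles*, Optim. Methods Softw., 32 (2017), pp. 148–181.

[11] F. E. Curtis and M. L. Overton, *A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization*, SIAM J. Optim., 22 (2012), pp. 474–500.

[12] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[13] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064.

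[14] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[15] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[16] B. Gebken and M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, preprint, 2026.

[17] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, Englewood Cliffs, NJ, 1974.

[18] X. Y. Han and A. S. Lewis, *Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization*, SIAM J. Optim., 33 (2023), pp. 36–62.

[19] E. S. Helou, S. A. Santos, and L. E. A. Simões, *On the local convergence analysis of the gradient sampling method for finite max-functions*, J. Optim. Theory Appl., 175 (2017), pp. 137–157.

[20] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.

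[21] A. S. Lewis and C. Wylie, *A simple Newton method for local nonsmooth optimization*, arXiv:1907.11742, 2019.

[22] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math., 42 (1998), pp. 347–356.

[23] R. Mifflin and C. Sagastizábal, *A VU-algorithm for convex minimization*, Math. Program., 104 (2005), pp. 583–608.

[24] S. A. Miller and J. Malick, *Newton methods for nonsmooth convex minimization: Connections among U-Lagrangian, Riemannian Newton and SQP methods*, Math. Program., 104 (2005), pp. 609–633.

[25] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967), pp. 118–122.

[26] D. Sun and J. Sun, *Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems*, SIAM J. Numer. Anal., 40 (2002), pp. 2352–2367.

[27] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.
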